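# User-Level Private Implicit Matrix Factorization: Tight Rates in Polynomial Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—Implicit matrix factorization (IMF) fits user and item profiles to a binary matrix with $n$ users and $m$ items. Ran et al. bound the excess loss of differentially private IMF by $O(1/\varepsilon)$ per item. Their analysis holds the user profiles fixed and protects one matrix entry. For a whole user it gives a total of $O(m^2/\varepsilon)$. We give an algorithm that protects whole users and comes within $O(m/\varepsilon+m^3/(n\varepsilon^2))$ of the global minimum of the nonconvex loss, in expectation, on every input. Under $(\varepsilon,\delta)$-privacy the second term becomes $m^2\ln(1/\delta)/(n\varepsilon^2)$. For fixed hyperparameters, the expected running time is polynomial and the bounds hide no logarithms. We prove that the second term is necessary, and that the first is necessary under small regularization, which determines the minimax rate there up to constants.**

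## I. Introduction

Many recommenders learn from clicks and purchases. IMF models such data with one $d$-dimensional profile for each user and each item. The item profiles are shared with other parties, so they must not reveal individual behavior.

Ran et al. [1] address this with differential privacy (DP). Their main utility result [1, Theorem 5] bounds the expected excess loss of each private item profile by $O(1/\varepsilon)$, or $O(m/\varepsilon)$ in total. Here $O(\cdot)$ hides the dependence on $d$, the regularization strength $\lambda$, and the weight $\alpha_0$ of unobserved entries.

That result leaves two problems open. The first is the *unit of privacy*. The intended unit in [1] is a user's row, but the privacy proof changes a single entry. A row affects all $m$ items, and splitting the budget among them raises the bound to $O(m^2/\varepsilon)$. The second is the *benchmark*. The theorem compares with the best item profiles for given user profiles, which are treated as independent of the data. It therefore covers one convex half-step of training and does not bound the quality of the trained model.

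We solve both problems. For the loss $L$ of [1], our algorithm releases item profiles $\bar Q$ under row-level $(\varepsilon,\delta)$-DP with

$$\frac{\mathbb E\min_P L(P,\bar Q)-\min_{P,Q}L(P,Q)}{nm}=O\left(\frac1{n\varepsilon}+\Big(\frac{\Gamma}{n\varepsilon}\Big)^2\right),\qquad \Gamma=\min\{m,\sqrt{m\ln(1/\delta)}\}, \tag{1}$$

where $\Gamma=m$ if $\delta=0$. The second term is the mean squared error of privately publishing just the popularity of each item. The earlier methods that reach the global minimum on every input have guarantees linear in $\Gamma/(n\varepsilon)$ (Section VI).

The algorithm rests on three observations. First, users see the item profiles through a linear map of bounded Hilbert–Schmidt norm. A random guess can therefore imitate the unknown displacement to the optimum with a probability independent of $n$ and $m$. Second, after a good guess, one noisy sweep of alternating least squares (ALS) halves the distance to the optimum. Third, choosing among guesses needs the most privacy budget at coarse scales, while the sweep needs the most at fine scales. Both costs then sum geometrically.

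Our contributions are the following.

1) We prove (1) for every binary matrix, with no assumption on rank, spectral gap or initialization (Theorems 1 and 2).
2) For single entries, a variant reduces the $O(m/\varepsilon)$ of [1] to $O(1/\varepsilon+m/(n\varepsilon^2))$ against the global minimum, under a mild condition on $n\varepsilon$ (Theorem 3).
3) We prove lower bounds for both terms of (1), under pure and approximate DP (Theorem 4).

Section II sets up the problem. Sections III and IV build the algorithm, and Section V states its guarantees. Sections VI and VII compare it with earlier work, and Section VIII concludes. Longer proofs are in the appendix.

## II. Preliminaries and Problem Formulation

### A. Implicit Matrix Factorization

Let $Y\in\{0,1\}^{n\times m}$ have rows $y_u$. Write $\alpha=\alpha_0$, $w_1=1$ and $w_0=\alpha$. The complementary loss of [1, Eqs. (13)–(14)] is

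$$L(P,Q)=\sum_{u,i}\ell_{y_{ui}}(p_u,q_i),\qquad \ell_y(p,q)=w_y\big[(p^Tq-y)^2+\lambda|p|^2+\lambda|q|^2\big],$$

where $p_u,q_i\in\mathbb R^d$ and $|\cdot|$ is the Euclidean or Frobenius norm. We assume $0<\alpha\le1$ and $0<\lambda<1$. If $\alpha=0$ or $\lambda\ge1$, a constant model is optimal for every $Y$.

Let $N=\lambda^{-1/2}$, and let $\mathbb B\subset\mathbb R^d$ be the centered ball of radius $N$. For an array $Z=(z_1,\dots,z_m)$ of vectors, put

$$\|Z\|^2=\frac1m\sum_i|z_i|^2,\qquad \|Z\|_\infty=\max_i|z_i|.$$

### B. Differential Privacy

*Definition 1:* An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(Y)\in O]\le e^\varepsilon\Pr[\mathcal A(Y')\in O]+\delta$ for all events $O$ and all neighbors $Y,Y'$. At *row level*, neighbors differ arbitrarily in one row. At *entry level*, they differ in one entry.

Privacy is at row level unless stated otherwise, with $0<\varepsilon\le1$ and $0\le\delta\le1/3$. We use these standard facts [2].

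- Laplace noise of scale $\Delta_1/\varepsilon$ makes a query of $\ell_1$-sensitivity $\Delta_1$ $(\varepsilon,0)$-DP.
- For $\varepsilon<1$, Gaussian noise of standard deviation $\Delta_2\sqrt{2\ln(2/\delta)}/\varepsilon$ makes a query of $\ell_2$-sensitivity $\Delta_2$ $(\varepsilon,\delta)$-DP.
- Privacy parameters add under adaptive composition.
- If $Y,Y'$ are $a$ neighboring steps apart, then $\Pr[\mathcal A(Y)\in O]\le e^{a\varepsilon}(\Pr[\mathcal A(Y')\in O]+a\delta)$.

### C. Problem Formulation

A trusted party holds $Y$ and publishes $\bar Q$. As in the last phase of [1, Algorithm 1], user profiles are then fitted locally and are not published. Define

$$f(Q;y)=\min_p\frac1m\sum_i\ell_{y_i}(p,q_i),\qquad F_Y(Q)=\frac1n\sum_uf(Q;y_u),\qquad \mathcal E_Y(Q)=F_Y(Q)-\min F_Y.$$

Let $p(Q;y)$ be the minimizer in $f$, and let $P(Q)=(p(Q;y_u))_u$. The left side of (1) is $\mathbb E\,\mathcal E_Y(\bar Q)$.

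The letter $K$ denotes a quantity bounded by a fixed polynomial in $d$, $1/\lambda$ and $1/\alpha$. Its value may change between occurrences. We also fix

$$D=d^2+d,\quad \Lambda=\frac{3N^3}{\alpha},\quad \theta=\frac1{4\Lambda^3},\quad \sigma=\frac{\theta}{\sqrt{2D}},\quad \omega=\frac18e^{-16D\Lambda^8}.$$

Running time is measured with exact real arithmetic and sampling. Eigendecomposition and convex quadratic minimization under ball constraints count as polynomial-time steps.

## III. A Strawman Solution

The natural approach is to run ALS on noisy sufficient statistics, as in [1], [5]. We write one sweep in a form that we can reuse.

**Statistics**: Put $\phi(x)=(xx^T,x)\in\mathbb R^D$ and $S_y(M,v)=(w_y(M+\lambda I),\,yv)$. The map $S_y$ is affine and 1-Lipschitz. If $(H,g)=S_y\phi(q)$, then $\ell_y(p,q)$ equals $p^THp-2g^Tp$ plus terms free of $p$. The same holds with $p$ and $q$ exchanged.

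**Solvers**: Let $[H]$ be the Frobenius projection of $H$ onto the symmetric matrices $\succeq\alpha\lambda I$. A *cell* is a nonempty closed convex set $\mathcal C\subseteq\mathbb B^m$. Define

$$\Psi(H,g)=\arg\min_{p\in\mathbb B}\big(p^T[H]p-2g^Tp\big),\qquad \Psi_{\mathcal C}\big((H_i,g_i)_i\big)=\arg\min_{Q\in\mathcal C}\sum_i\big(q_i^T[H_i]q_i-2g_i^Tq_i\big).$$

**Sweep**: Given $Q\in\mathbb B^m$ and arrays $\Xi=(\xi_i)$ and $B=(b_i)$ in $(\mathbb R^D)^m$, compute

$$\hat p_u=\Psi\Big(\frac1m\sum_iS_{y_{ui}}\big(\phi(q_i)+\xi_i\big)\Big),\qquad A_i=\frac1n\sum_uS_{y_{ui}}\phi(\hat p_u),\qquad \hat Q=\Psi_{\mathcal C}(A+B). \tag{2}$$

**Noise**: Fix $Q$, $\Xi$ and $\mathcal C$. Then $\hat p_u$ depends only on row $u$, and every coordinate of $S_y\phi(\hat p_u)$ lies in $[-2N^2,2N^2]$. Replacing a row moves each of the $mD$ coordinates of $A$ by at most $4N^2/n$. Hence $\hat Q$ is $(\eta,0)$-DP or $(\eta,\delta')$-DP, respectively, when the coordinates of $B$ are independent and

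$$\text{Laplace with scale }\frac{4N^2mD}{n\eta}\quad\text{or}\quad\text{Gaussian with deviation }\frac{4N^2\sqrt{2mD\ln(2/\delta')}}{n\eta}. \tag{3}$$

**Remark**. The strawman iterates (2) with $\Xi=0$. Every iteration consumes budget, and even noiseless ALS has fixed points that need not be optimal, such as $Q=0$.

## IV. The Full-fledged Algorithm

### A. Overview

We maintain a cell whose best point is nearly optimal. Each round proposes a new center by a sweep with random $\Xi$, accepts or rejects it privately, and restricts the cell to a ball of half the previous radius.

### B. Guessing the Displacement

If $Q^\circ$ is the best point of the cell, the choice $\xi_i=\phi(q_i^\circ)-\phi(q_i)$ makes the noiseless sweep return $Q^\circ$. This array has $mD$ unknown coordinates. Nevertheless, a Gaussian guess is an adequate substitute with constant probability.

*Lemma 1:* Let $Q^\circ$ minimize $F_Y$ over a cell $\mathcal C$, and let $Q\in\mathbb B^m$ satisfy $\|Q-Q^\circ\|\le\rho$. Draw $\xi_i\sim\mathcal N(0,m\sigma^2\rho^2I_D)$ independently. Let $B$ be independent of $\Xi$, with

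$$\mathbb E\|B\|\le\rho/(8\Lambda). \tag{4}$$

Then $\|\hat Q-Q^\circ\|\le\rho/2$ with probability at least $2\omega$.

*Proof:* See Appendix A. ■

### C. Private Acceptance

Suppose that $\mathcal C$ lies within distance $\rho$ of a point $Q\in\mathcal C$. For a proposal $\hat Q\in\mathcal C$, define

$$\mathcal C(\hat Q)=\{Q'\in\mathcal C:\|Q'-\hat Q\|\le\rho/2\},\qquad s_Y(\hat Q)=\min_{\mathcal C(\hat Q)}F_Y-\min_{\mathcal C}F_Y. \tag{5}$$

The score $s_Y$ is nonnegative and vanishes on the event of Lemma 1. Each $f(\cdot;y)$ is $2\Lambda$-Lipschitz on $\mathbb B^m$ (Lemma 4 in the appendix). For neighbors $Y,Y'$, the function $F_Y-F_{Y'}$ therefore stays within $4\Lambda\rho/n$ of a constant on $\mathcal C$. Thus $s_Y$ has sensitivity at most

$$\Delta=8\Lambda\rho/n. \tag{6}$$

The minima in (5) are nonconvex problems, but they can be approximated efficiently.

*Lemma 2:* Given a cell $\mathcal C$ and $\tau>0$, a deterministic procedure returns $V(\mathcal C)\in[\min_{\mathcal C}F_Y,\ \min_{\mathcal C}F_Y+\tau]$. It uses one eigendecomposition and at most $(2+1/\tau)^K$ sweeps and evaluations of $F_Y$.

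*Proof:* See Appendix B. ■

With $\tau=\Delta/2$, put $\tilde s_Y(\hat Q)=\max\{0,V(\mathcal C(\hat Q))-V(\mathcal C)-\tau\}$. Then $\max\{0,s_Y-\Delta\}\le\tilde s_Y\le s_Y$. The next lemma is an exponential mechanism [3] with a private base measure, following the selection method of Liu and Talwar [4].

*Lemma 3:* Let the proposal law $\mathcal M_Y$ be $(\eta,\delta')$-DP with $\eta\le1/4$. Suppose that $s_Y$ has sensitivity at most $\Delta$ and that $\mathcal M_Y(s_Y=0)\ge\omega$ for every $Y$. Draw independent proposals, accept each with probability $\chi_Y=\exp(-\eta\tilde s_Y/(2\Delta))$, and output only the first accepted one. This is $(4\eta,3\delta'/\omega)$-DP and uses at most $1/\omega$ proposals in expectation. The output satisfies

$$\mathbb E\,s_Y\le3\Delta\ln(1/\omega)/\eta.$$

*Proof:* Let $\nu_Y(O)=\int_O\chi_Y\,d\mathcal M_Y$, with total mass $Z_Y\ge\omega$. The output has law $\pi_Y=\nu_Y/Z_Y$, and the expected number of proposals is $1/Z_Y$.

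For neighbors, $|\tilde s_Y-\tilde s_{Y'}|\le2\Delta$, so $\chi_Y\le e^\eta\chi_{Y'}$. Since $0\le\chi_Y\le1$, we obtain $\nu_Y(O)\le e^{2\eta}\nu_{Y'}(O)+\delta'$, and likewise $Z_{Y'}\le e^{2\eta}Z_Y+\delta'$. Therefore

$$\pi_Y(O)\le e^{2\eta}\pi_{Y'}(O)\frac{Z_{Y'}}{Z_Y}+\frac{\delta'}\omega\le e^{4\eta}\pi_{Y'}(O)+(e^{2\eta}+1)\frac{\delta'}\omega.$$

Finally, $\int\chi_Y^{-1}d\pi_Y=1/Z_Y\le1/\omega$. Jensen's inequality gives $\mathbb E\tilde s_Y\le2\Delta\ln(1/\omega)/\eta$, and $s_Y\le\tilde s_Y+\Delta$. ■

### D. Implementation

Let $\rho_j=N2^{-j}$. Let $J\ge0$ be the largest integer with $\rho_J\ge K_0\Gamma/(n\varepsilon)$, or $J=0$ if there is none. The constant $K_0\ge N$ is fixed below. For $0\le j<J$, put

$$\eta_j=\frac\varepsilon{40}\Big(2^{-j/4}+2^{-(J-j)/2}+\frac1J\Big),\qquad \delta_j=\frac{\omega\delta}3\,2^{-(J-j)}. \tag{7}$$

> **Algorithm 1: Private ALS on shrinking cells**
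>
> 1. Set $\mathcal C_0=\mathbb B^m$ and $Q_0=0$.
> 2. For $j=0,\dots,J-1$:
>    - (a) Draw $\Xi$ as in Lemma 1 with $\rho=\rho_j$. Draw $B$ by (3) with parameters $(\eta_j,\delta_j)$, using Laplace noise if $\Gamma=m$ and Gaussian noise otherwise.
>    - (b) Compute $\hat Q$ by (2) from $Q_j$ and $\mathcal C_j$.
>    - (c) Accept $\hat Q$ with probability $\exp(-\eta_j\tilde s_Y(\hat Q)/(2\Delta_j))$, using (5) and (6) with $\mathcal C_j$ and $\rho_j$. On rejection, return to (a).
>    - (d) Set $Q_{j+1}=\hat Q$ and $\mathcal C_{j+1}=\mathcal C_j(\hat Q)$.
> 3. Return $\bar Q=Q_J$.

Rejected proposals and their number are not released. By construction, $Q_j\in\mathcal C_j$, and $\mathcal C_j$ lies within $\rho_j$ of $Q_j$.

It remains to ensure (4). For $\delta>0$ we have $\ln(2/\delta_j)\le K(J-j)\ln(1/\delta)$. Hence both choices in (3) give

$$\mathbb E\|B\|\le\frac{K_1\Gamma\sqrt{J-j}}{n\eta_j}\le\frac{40K_1\Gamma\,2^{J-j}}{n\varepsilon},$$

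where $K_1\ge1$ is polynomial in $d,1/\lambda,1/\alpha$ and does not depend on $K_0$. With $K_0=320\Lambda K_1$, condition (4) holds in every round.

## V. Theoretic Analyses

### A. Privacy Analysis

*Theorem 1:* Algorithm 1 is $(\varepsilon,\delta)$-DP at row level. Its expected running time is at most $(2nm)^K$.

*Proof:* Fix the earlier accepted proposals, which determine $Q_j$ and $\mathcal C_j$. The array $\Xi$ is independent of $Y$, so a proposal is $(\eta_j,\delta_j)$-DP by (3). Lemma 1 applies to every $Y$, so round $j$ is $(4\eta_j,3\delta_j/\omega)$-DP by Lemma 3. The three terms in the parentheses of (7) sum over $j$ to at most $6.3$, $2.5$ and $1$. Thus $\sum_j4\eta_j\le\varepsilon$ and $\sum_j3\delta_j/\omega\le\delta$.

There are at most $\log_2n$ rounds, each with at most $e^K$ proposals in expectation. Since $\Delta_j\ge n^{-2}$, Lemma 2 gives the time bound. ■

### B. Utility Analysis

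*Theorem 2 (Main theorem):* For every $Y\in\{0,1\}^{n\times m}$, Algorithm 1 satisfies

$$\mathbb E\,L(P(\bar Q),\bar Q)-\min_{P,Q}L(P,Q)\le K\min\Big\{nm,\ \frac m\varepsilon+\frac{m\Gamma^2}{n\varepsilon^2}\Big\}.$$

*Proof:* Let $Q^\circ$ minimize $F_Y$ over $\mathcal C_J$. The cell $\mathcal C_0$ contains a global minimizer by Lemma 4(a), so the accepted scores telescope to $\mathcal E_Y(Q^\circ)$. Lemma 3, (6) and (7) give

$$\mathbb E\,\mathcal E_Y(Q^\circ)\le\sum_{j<J}\frac{3\Delta_j\ln(1/\omega)}{\eta_j}\le\frac K{n\varepsilon}\sum_{j\ge0}2^{-3j/4}\le\frac K{n\varepsilon}.$$

Also $\|\bar Q-Q^\circ\|\le\rho_J\le2K_0\Gamma/(n\varepsilon)$. Lemma 4(c) yields

$$\mathcal E_Y(\bar Q)\le2\mathcal E_Y(Q^\circ)+4N^2\rho_J^2. \tag{8}$$

Finally, $\mathcal E_Y\le K$ on $\mathbb B^m$. Multiplying by $nm$ proves the theorem. ■

The same method improves [1, Theorem 5] in the privacy model that its proof covers.

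*Theorem 3:* If $n\varepsilon\ge K\sqrt m\ln^3(2m)$, a variant of Algorithm 1 is $(\varepsilon,0)$-DP at entry level and runs in expected time $(2nm)^K$. For every $Y$, it satisfies

$$\mathbb E\,L(P(\bar Q),\bar Q)-\min_{P,Q}L(P,Q)\le K\Big(\frac1\varepsilon+\frac m{n\varepsilon^2}\Big).$$

*Proof:* See Appendix C. ■

*Corollary 1:* Let $L_i$ be the loss of item $i$ in [1, Eq. (15)], formed with the user profiles $P(\bar Q)$. The average over items of $\mathbb E[L_i(\bar q_i)-\min L_i]$ is at most

$$K\Big(\frac1\varepsilon+\frac{\Gamma^2}{n\varepsilon^2}\Big)\ \text{ in Theorem 2},\qquad K\Big(\frac1{m\varepsilon}+\frac1{n\varepsilon^2}\Big)\ \text{ in Theorem 3}.$$

*Proof:* The sum of the item gaps is $L(P(\bar Q),\bar Q)-\min_QL(P(\bar Q),Q)$, which is at most the global excess. ■

Thus the $O(1/\varepsilon)$ rate of [1] holds on average with whole users protected once $n\varepsilon\ge\Gamma^2$. For single entries it improves by a factor of order $\min\{m,n\varepsilon\}$.

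### C. Lower Bounds

*Theorem 4:* Fix $d,\lambda,\alpha$. There are $c,C>0$ such that the following holds for all $n,m\ge C$, $\delta\le n^{-2}$, and every row-level $(\varepsilon,\delta)$-DP algorithm.

(a) Some $Y$ has $\mathbb E\,\mathcal E_Y(\bar Q)\ge c\min\{1,\Gamma^2/(n\varepsilon)^2\}$.

(b) Let $t=d+2+\lfloor d(d+1)(1-\alpha)/\alpha\rfloor$. If $d\ge2$ and $\lambda<1/(2t)$, some $Y$ has $\mathbb E\,\mathcal E_Y(\bar Q)\ge c\min\{1,1/(n\varepsilon)\}$.

*Proof:* See Appendices D and E. ■

Under the conditions of (b), the minimax total excess is therefore

$$\Theta\Big(\min\Big\{nm,\ \frac m\varepsilon+\frac{m\Gamma^2}{n\varepsilon^2}\Big\}\Big).$$

For $\alpha=1$, the value recommended in [1], the condition on $\lambda$ reads $\lambda<1/(2d+4)$. For all other hyperparameters, (a) shows that Theorem 2 is tight whenever $n\varepsilon\le\Gamma^2$.

## VI. Comparison of Guarantees

Table I lists total excess losses for fixed hyperparameters. Its third and fourth rows apply the cited general guarantees to $F_Y$. The fourth is available only for $\alpha=1$, where $F_Y$ depends on the data through $Y^TY$.

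TABLE I: Upper bounds on the total excess loss, up to constants.

| Method | Privacy | Benchmark | Bound |
|---|---|---|---|
| [1, Theorem 5] | entry, pure | fixed $P$ | $m/\varepsilon$ |
| [1], budget $\varepsilon/m$ per item | row, pure | fixed $P$ | $m^2/\varepsilon$ |
| Exponential mechanism on a net [3] | row, pure | global | $m^2\ln(2+n\varepsilon)/\varepsilon$ |
| Covariance perturbation [6] | row, approximate | global | $m^{3/2}\sqrt{\ln(1/\delta)}/\varepsilon$ |
| Theorem 2 | row, pure | global | $m/\varepsilon+m^3/(n\varepsilon^2)$ |
| Theorem 2 | row, approximate | global | $m/\varepsilon+m^2\ln(1/\delta)/(n\varepsilon^2)$ |
| Theorem 3 | entry, pure | global | $1/\varepsilon+m/(n\varepsilon^2)$ |

The improvement concerns $n,m,\varepsilon$ and $\delta$. Our constants grow faster in $d$, $1/\lambda$ and $1/\alpha$ than those of [1], and the exponent of our running time depends on these parameters. We report no experiments.

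## VII. Related Work

Liu et al. [7] obtain user-level private factorization by posterior sampling, an instance of the exponential mechanism. Jain et al. [8] and Chien et al. [5] prove user-level recovery guarantees for matrix completion under structural and sampling assumptions. With one factor fixed the problem is strongly convex, and rates quadratic in $1/\varepsilon$ are known [9], [10]. For nonconvex losses, Ganesh et al. [11] study global excess risk through the exponential mechanism. Menart et al. [12] obtain faster rates under a Kurdyka–Łojasiewicz condition, which fails here because $Q=0$ is always stationary.

The case $\alpha=1$ is related to private principal component analysis. Gap-free bounds appear in [6], [13], and sharper bounds under spectral gap and coherence conditions appear in [14], [15]. For $\alpha<1$ the problem is a weighted low-rank approximation whose weights are themselves private. Ban et al. [16] show, without privacy, that regularization lowers the effective dimension of weighted low-rank approximation.

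Several of our tools come from earlier work. Lemma 3 adapts [3], [4]. Shrinking the domain in phases is used for convex losses in [17]. Lemma 1 uses the classical shift inequality for Gaussian measure [18]. Lemma 2 applies subspace enumeration [19], [20] at successive scales. Appendix D reduces to the fingerprinting argument of [21], [22], with the row duplication of [23]. To our knowledge, the constant-probability halving step and the resulting tight global rates are new.

## VIII. Conclusion

For fixed hyperparameters, IMF can be solved globally under user-level privacy in expected polynomial time. The excess per entry is of the order of the squared error of private item popularities plus $1/(n\varepsilon)$, and neither term can be removed in general. The best dependence on $d,\lambda,\alpha$, a running time with a fixed exponent, and the necessity of the $1/(n\varepsilon)$ term outside Theorem 4(b) remain open.

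## Appendix

Let $\gamma(Q;y)$ be the array with entries $\gamma_i(Q;y)=\nabla_q\ell_{y_i}(p(Q;y),q_i)$. Let $Q^+$ minimize $L(P(Q),\cdot)$.

*Lemma 4:*

(a) With one factor fixed, every optimal profile of the other factor lies in $\mathbb B$. In particular, $F_Y$ has a global minimizer in $\mathbb B^m$.

(b) The maps $\phi|_{\mathbb B}$, $\Psi$ and $\Psi_{\mathcal C}$ are $\Lambda$-Lipschitz. If $\mathcal C$ is a product over items, $\Psi_{\mathcal C}$ is also $\Lambda$-Lipschitz for $\|\cdot\|_\infty$. Each $f(\cdot;y)$ is $2\Lambda$-Lipschitz on $\mathbb B^m$.

(c) For all arrays $Q,Z$,

$$\mathcal E_Y(Q^+)\le\mathcal E_Y(Q),\qquad \alpha\lambda\|Q-Q^+\|^2\le\mathcal E_Y(Q),$$

$$\Big\|\frac1n\sum_u\gamma(Q;y_u)\Big\|^2\le8N^2\mathcal E_Y(Q),\qquad \mathcal E_Y(Q+Z)\le2\mathcal E_Y(Q)+4N^2\|Z\|^2.$$

*Proof:* (a) As in [1, Lemma 1], comparison with $p=0$ gives $\lambda|p|^2\sum_iw_{y_i}\le\sum_iy_i\le\sum_iw_{y_i}$. The same argument applies to items. The loss $L$ is coercive, so it has a minimizer.

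(b) The map $\phi$ has Lipschitz constant at most $\sqrt{4N^2+1}$ on $\mathbb B$. Let $Q=\Psi_{\mathcal C}(A)$ and $Q'=\Psi_{\mathcal C}(A')$. Adding their first-order optimality conditions gives

$$\alpha\lambda\|Q-Q'\|\le\big\|\big(([H_i']-[H_i])q_i'+g_i-g_i'\big)_i\big\|\le\sqrt{N^2+1}\,\|A-A'\|.$$

The same argument applies to $\Psi$, and item by item to a product cell. Finally, $|\nabla_q\ell_y|\le6N^3$ on $\mathbb B^2$, and by (a) the function $f$ is a minimum over $p\in\mathbb B$.

(c) The function $\psi=L(P(Q),\cdot)/(nm)-\min F_Y$ satisfies $\psi\ge\mathcal E_Y\ge0$ and $\psi(Q)=\mathcal E_Y(Q)$. Moreover,

$$\psi(Q^++Z)=\psi(Q^+)+\frac1m\sum_iz_i^TH_iz_i,\qquad \alpha\lambda I\preceq H_i\preceq2N^2I,$$

and $\frac1n\sum_u\gamma_i(Q;y_u)=2H_i(q_i-q_i^+)$. These facts give the first three claims. The last follows from $\psi(Q+Z)+\psi(Q-Z)\le2\psi(Q)+4N^2\|Z\|^2$. ■

### A. Proof of Lemma 1

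Let $S_y^0$ be the linear part of $S_y$. On $(\mathbb R^D)^m$, define

$$R_uZ=\frac1m\sum_iS^0_{y_{ui}}z_i,\qquad \mathcal R(Z)=\frac1n\sum_u|R_uZ|^2.$$

Then $\mathcal R(Z)\le\|Z\|^2$. The $mD$ coordinate vectors scaled by $\sqrt m$ form an orthonormal basis for $\|\cdot\|$, and $\mathcal R\le1/m$ on each. Hence $\mathcal R$ has trace at most $D$.

Put $X=(\phi(q_i^\circ)-\phi(q_i))_i$, so that $\|X\|\le\Lambda\rho$. Let $p_u^\circ=p(Q^\circ;y_u)$ and $A_i^\circ=\frac1n\sum_uS_{y_{ui}}\phi(p_u^\circ)$. For every $Q'\in\mathcal C$,

$$L(P(Q^\circ),Q')\ge nmF_Y(Q')\ge nmF_Y(Q^\circ)=L(P(Q^\circ),Q^\circ).$$

Therefore $Q^\circ=\Psi_{\mathcal C}(A^\circ)$. By Lemma 4, $|\hat p_u-p_u^\circ|\le\Lambda|R_u(\Xi-X)|$. Averaging over users gives $\|A-A^\circ\|_\infty\le\Lambda^2\sqrt{\mathcal R(\Xi-X)}$. Thus, for all $\Xi$ and $B$,

$$\|\hat Q-Q^\circ\|\le\Lambda^3\sqrt{\mathcal R(\Xi-X)}+\Lambda\|B\|. \tag{9}$$

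For a product cell, (9) also holds with $\|\cdot\|_\infty$ on both sides.

Consider the symmetric set $\mathcal S=\{Z:\mathcal R(Z)\le\theta^2\rho^2\}$. The trace bound gives $\mathbb E\mathcal R(\Xi)\le D\sigma^2\rho^2=\theta^2\rho^2/2$, so $\Pr[\Xi\in\mathcal S]\ge1/2$. Shifting the Gaussian density and using symmetry, we get

$$\Pr[\Xi-X\in\mathcal S]=e^{-\|X\|^2/(2\sigma^2\rho^2)}\,\mathbb E\Big[\mathbf 1_{\mathcal S}(\Xi)\cosh\frac{\sum_ix_i^T\xi_i}{m\sigma^2\rho^2}\Big]\ge8\omega\Pr[\Xi\in\mathcal S]. \tag{10}$$

Independently, $\Lambda\|B\|\le\rho/4$ with probability at least $1/2$, by (4). When both events occur, (9) is at most $\rho/2$. ■

### B. Proof of Lemma 2

Let $W$ be the span of the eigenvectors of $\mathcal R$ with eigenvalue above $(\theta/(2\Lambda))^2$. The trace bound gives $\dim W\le4D\Lambda^2/\theta^2\le K$.

Build a tree whose root is $Q=0$ with radius $N$. At a node $Q$ of radius $\rho$, take a $\theta\rho/2$-net of the radius-$\Lambda\rho$ ball in $W$. A grid with at most $e^K$ points suffices. For each net point $\Xi$, run (2) with $B=0$ and make the result a child of radius $\rho/4$.

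Fix a minimizer $Q^\circ$ over $\mathcal C$, and suppose a node is within its radius $\rho$ of $Q^\circ$. Let $\Xi$ be the net point closest to the projection of $X$ onto $W$. Then

$$\sqrt{\mathcal R(\Xi-X)}\le\frac{\theta\rho}2+\frac\theta{2\Lambda}\,\Lambda\rho=\theta\rho.$$

By (9), the corresponding child is within $\rho/4$ of $Q^\circ$. The root is within $N$ of $Q^\circ$, so some node at depth $T$ is within $N4^{-T}$.

Take the least $T\ge1$ with $2\Lambda N4^{-T}\le\tau$, and return the least value of $F_Y$ at depth $T$. All these nodes lie in $\mathcal C$, so Lemma 4(b) gives the stated accuracy. The tree has at most $e^{KT}\le(2+1/\tau)^K$ nodes. ■

### C. Proof of Theorem 3

Put $l=\ln(2m)$, and modify Algorithm 1 as follows.

- Define $J$ with $\Gamma=1$.
- In rounds $j<J/2$, use $\|\cdot\|_\infty$ in (5). The cells in these rounds are products over items.
- Before each proposal, project every $\xi_i$ onto the centered ball of radius $K_2\rho_j\sqrt{ml}$.
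- Calibrate the Laplace noise and $\Delta_j$ to the sensitivities below.

*Sensitivity of the sweep.* Flipping $y_{ui}$ changes one summand in the argument of $\Psi$ in (2). It therefore moves $\hat p_u$ by at most $K(1+\rho_j\sqrt{ml})/m$. Each $A_{i'}$ with $i'\ne i$ moves by at most $\Lambda/n$ times this amount, and $A_i$ moves by at most $K/n$. The $\ell_1$-sensitivity of $A$ is thus at most $K(1+\rho_j\sqrt{ml})/n$. The corresponding Laplace noise satisfies

$$\mathbb E\|B\|\le\frac{K(1+\rho_j\sqrt{ml})}{n\eta_j},\qquad \mathbb E\|B\|_\infty\le\frac{Kl(1+\rho_j\sqrt{ml})}{n\eta_j}. \tag{11}$$

*The noise condition.* We check (4) in the norm of each round. Put $x=n\varepsilon$. Then $J\le\log_2x$ and $\eta_j\ge\varepsilon/(40J)$.

- The terms of (11) containing $\rho_j$ are at most $K\rho_j\sqrt m\,l^{3/2}(\log_2x)/x$. The hypothesis on $n\varepsilon$ makes this at most $\rho_j/(16\Lambda)$.
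- For $j<J/2$, the remaining term is at most $Kl(\log_2x)/x$, while $\rho_j\ge x^{-1/2}$. The hypothesis again gives the bound $\rho_j/(16\Lambda)$.
- For $j\ge J/2$, the remaining term is at most $K2^{(J-j)/2}/x$. This is at most $\rho_j/(16\Lambda)$ for a suitable $K_0$.

*Success probability.* Intersect $\mathcal S$ with $\{Z:\|Z\|_\infty\le K\rho_j\sqrt{ml}\}$. By a Gaussian union bound, this symmetric set has probability at least $1/4$ for suitable $K$. Since $\|X\|_\infty\le\Lambda\rho_j\sqrt m$, a suitable $K_2$ makes the projection inactive on the translate of this set by $X$. Then (9) and (10) show that a proposal has score zero with probability at least $\omega$.

*Sensitivity of the score.* If rows $y,y'$ differ in one entry, then $|p(Q;y)-p(Q;y')|\le K/m$ on $\mathbb B^m$. Since $\nabla_{q_i}f=\gamma_i/m$, it follows that

$$\sum_i\big|\nabla_{q_i}f(Q;y)-\nabla_{q_i}f(Q;y')\big|\le K/m.$$

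The $\|\cdot\|_\infty$-diameter of $\mathcal C_j$ is at most $2\rho_{\min\{j,\lceil J/2\rceil\}}\le2N2^{-j/2}$. We may therefore take $\Delta_j=K2^{-j/2}/(nm)$.

Privacy and running time now follow as in Theorem 1. The expected sum of the accepted scores is at most $K\sum_j2^{-j/4}/(nm\varepsilon)$. Inequality (8) with $\rho_J\le K/(n\varepsilon)$ completes the proof. ■

### D. Proof of Theorem 4(a)

In this and the next proof, $c$ and $C$ are positive constants depending only on $d,\lambda,\alpha$. We may assume $\bar Q\in\mathbb B^m$. Indeed, projection onto $\mathbb B^m$ does not increase the distance to $\bar Q^+$, so by Lemma 4(c) it multiplies the excess by at most $C$.

*Step 1: a good model reveals column means.* Let $k=\lfloor m/2\rfloor$. Encode $x\in\{0,1\}^k$ as the row $y(x)=(x,\mathbf 1-x)$, with an extra 1 if $m$ is odd. Let $Y$ consist of $\kappa n$ rows $y(x_u)$ and $(1-\kappa)n$ all-ones rows, and let $\bar x$ be the mean of the $x_u$. We construct $\hat x\in[0,1]^k$ from $Q\in\mathbb B^m$ and $\kappa$ such that

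$$\frac1k|\hat x-\bar x|^2\le C\big(\kappa+\mathcal E/\kappa^2\big),\qquad \mathcal E=\mathcal E_Y(Q). \tag{12}$$

On $\mathbb B^m$ we have $|F_Y-f(\cdot;\mathbf 1)|\le C\kappa$. Hence $Q$ minimizes $f(\cdot;\mathbf 1)$ to within $\mathcal E+C\kappa$. Also,

$$\ell_1(p,q)=(p^Tq-1+\lambda)^2+\lambda|p-q|^2+2\lambda-\lambda^2.$$

For $p=p(Q;\mathbf 1)$, both $\frac1m\sum_i|q_i-p|^2$ and $(|p|^2-1+\lambda)^2$ are therefore at most $C(\mathcal E+\kappa)$. Rescale $p$ to a vector $q^0$ of length $\sqrt{1-\lambda}$, choosing a fixed direction if $p=0$. The constant array $Q^0=(q^0,\dots,q^0)$ satisfies $\|Q-Q^0\|^2\le C(\mathcal E+\kappa)$.

Every encoded row has the same fraction $\bar y\ge1/2$ of ones. Thus $p(Q^0;y(x))=\beta q^0$, where $\beta=\bar y/(\bar y+\alpha(1-\bar y))\in[1/(1+\alpha),1]$. For $i\le k$ it follows that $\gamma_i(Q^0;y(x))=v_0+x_iv_1$, with

$$v_0=\nabla_q\ell_0(\beta q^0,q^0),\qquad v_1=2\big[(1-\alpha)(\beta^2(1-\lambda)+\lambda)-\beta\big]q^0.$$

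The bracket is at most $1-\alpha-1/(1+\alpha)\le-\alpha^2/2$, so $|v_1|\ge c$.

Put $\hat\gamma=-\frac{1-\kappa}\kappa\gamma(Q;\mathbf 1)$. By Lemma 4(c), it is within $C\sqrt{\mathcal E}/\kappa$ of the mean of the arrays $\gamma(Q;y(x_u))$. The map $\gamma(\cdot;y)$ is $C$-Lipschitz on $\mathbb B^m$, so replacing $Q$ by $Q^0$ in this mean costs at most $C\sqrt{\mathcal E+\kappa}$. Clipping $v_1^T(\hat\gamma_i-v_0)/|v_1|^2$ to $[0,1]$ now gives $\hat x_i$ satisfying (12).

*Step 2: privacy hides column means.* Draw $\pi$ uniformly from $[0,1]^k$. Given $\pi$, draw $x_1,\dots,x_r$ with independent coordinates of means $\pi_i$. Use $a$ copies of each encoded row, so that $\kappa=ra/n$. Compute $\hat x$ from $\bar Q$, and put $T_u=\sum_i\hat x_i(x_{ui}-\pi_i)$.

Differentiating the Bernoulli likelihood and integrating by parts gives

$$\sum_u\mathbb ET_u=\sum_i\mathbb E\big[\pi_i(1-\pi_i)\,\partial_i\mathbb E[\hat x_i\mid\pi]\big]=\sum_i\mathbb E[(2\pi_i-1)\hat x_i].$$

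Since $\mathbb E[(2\pi_i-1)\bar x_i]=1/6$, this is at least $k/12$ whenever $\mathbb E|\hat x-\bar x|^2\le k/144$.

Now replace $x_u$ in the algorithm's input by a copy that is independent given $\pi$, keeping the original $x_u$ in $T_u$. Hoeffding's inequality bounds the probability that this statistic exceeds $z>0$ by $e^{-2z^2/k}$. Group privacy gives $\Pr[T_u>z]\le e^{a\varepsilon}(e^{-2z^2/k}+a\delta)$. Integrate over $0\le z\le k$, bounding the probability by 1 for $z\le\sqrt{ka\varepsilon/2}$. This yields

$$\sum_u\mathbb ET_u\le2r\sqrt{k(1+a\varepsilon)}+kra\,e^{a\varepsilon}\delta. \tag{13}$$

Let $h=\Gamma^2/m\in[1,m]$. For small constants $c_1,\kappa_0$, impose

$$r\le\max\{1,c_1\sqrt{m/h}\},\qquad a\le\max\{1,c_1h/\varepsilon\},\qquad ra\le\kappa_0n.$$

The first term of (13) is then at most $2\sqrt k(\sqrt{2+c_1m}+c_1\sqrt{3m})\le k/48$ for large $m$. The second is at most $ekra\sqrt\delta\le ek\kappa_0\le k/48$. Hence $\mathbb E|\hat x-\bar x|^2>k/144$. For small $\kappa_0$, (12) forces $\mathbb E\mathcal E\ge c\kappa^2$.

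Starting from $r=a=1$, double either variable while the constraints permit. The process ends with $\kappa\ge c\min\{1,\Gamma/(n\varepsilon)\}$, which proves the claim. ■

### E. Proof of Theorem 4(b)

If $n\varepsilon<2(t+1)$, part (a) suffices, so assume otherwise.

*The instances.* Form $t$ disjoint item blocks of even size $\mu m=2\lfloor m/(2t)\rfloor$. For each block, let $\nu n=\lfloor n/(t+1)\rfloor$ users interact with exactly that block, and let all other rows be zero. Call this matrix $Y^0$. For large $n,m$, we have $\mu,\nu\in[1/(2t),1/t]$.

Let the row $y^{jl}$ indicate the first half of block $j$ and the second half of block $l$. Put $f_{jl}=f(\cdot;y^{jl})$. Call $Q$ *$\tau$-balanced* if the values $f_{jj}(Q)$ agree to within $\tau$, and so do the values $f_{jl}(Q)$ with $j\ne l$.

*Claim.* For some $c>0$, no $c$-balanced $Q\in\mathbb B^m$ has $\mathcal E_{Y^0}(Q)\le c$.

Suppose that such arrays exist for a sequence $c\to0$, with $n,m$ allowed to vary. Replace each by $Q^+$, which is constant on blocks and zero elsewhere. By Lemma 4, its excess and imbalance still tend to zero.

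For such arrays, all the quantities involved are continuous functions of the block profiles $(q_1,\dots,q_t)\in\mathbb B^t$ and of $(\mu,\nu)$. They have no other dependence on $n,m$. By compactness there is a $0$-balanced limit which, with its user profiles $p_j$, minimizes

$$\mu\nu\Big[\sum_j(p_j^Tq_j-1)^2+\alpha\sum_{j\ne l}(p_j^Tq_l)^2\Big]+\lambda\nu w_\mu\sum_j|p_j|^2+\lambda\mu w_\nu\sum_j|q_j|^2, \tag{14}$$

where $w_z=\alpha+(1-\alpha)z$.

As a function of $p$, the loss of row $y^{jj}$ is $f_{jj}+|p-p_j|_{H_j}^2$. Here $|z|_H^2=z^THz$ and

$$H_j=H_0+(1-\alpha)\mu q_jq_j^T,\qquad H_0=\alpha\mu\sum_lq_lq_l^T+\lambda w_\mu I.$$

The loss of $y^{jl}$ is the average of the losses of $y^{jj}$ and $y^{ll}$. Consequently,

$$2f_{jl}-f_{jj}-f_{ll}=\min_p\big(|p-p_j|_{H_j}^2+|p-p_l|_{H_l}^2\big). \tag{15}$$

By balance, (15) has a common value $\zeta\ge0$ for all $j\ne l$.

The numbers $e_j=(1-\alpha)\mu q_j^TH_0^{-1}q_j$ sum to at most $(1-\alpha)d/\alpha$, and $H_0\preceq H_j\preceq(1+e_j)H_0$. By the choice of $t$, the smallest $d+2$ of them are at most some $e_*<1/(d+1)$. For distinct indices among these, (15) gives

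$$2\zeta(1-e_*)\le|p_j-p_l|_{H_0}^2\le2\zeta.$$

These $d+2$ points are affinely dependent. Choose $z_j$ with $\sum z_j=0$, $\sum z_jp_j=0$ and $\sum z_j^2=1$. Then

$$0=\sum_{j\ne l}z_jz_l|p_j-p_l|_{H_0}^2\le2\zeta\big(-1+e_*(d+1)\big).$$

Thus $\zeta=0$, and all $p_j$ equal one vector $p$. By (14), all $q_j$ equal one multiple $q$ of $p$. We show that such a point is not a minimizer.

- If $p^Tq\ne0$, rotate $p_1$ and $q_1$ together into a direction orthogonal to $p$, which is possible because $d\ge2$. This removes their cross terms in (14) and changes nothing else.
- If $p^Tq=0$, the value of (14) is at least its value at zero. For a vector $z$, take $p_1=z/\sqrt\nu$, $q_1=z/\sqrt\mu$, and all other profiles zero. Relative to zero, this changes (14) by at most $|z|^4-2(\sqrt{\mu\nu}-\lambda)|z|^2$. That is negative for small $z\ne0$, because $\lambda<1/(2t)$.

Both cases contradict minimality, and the claim follows.

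*Applying privacy.* Let $a=\lceil1/\varepsilon\rceil$ and $\kappa=a/n$. The matrix $Y^0$ has at least $a$ zero rows. Replace $a$ of them by $y^{jl}$ to obtain $Y^{jl}$. Then

$$F_{Y^{jl}}=F_{Y^0}+\kappa\big(f_{jl}-f(\cdot;0)\big).$$

By symmetry among blocks, $\min F_{Y^{jl}}$ depends only on whether $j=l$. An array with excess at most $c\kappa$ on every $Y^{jl}$ is therefore $c$-balanced. By the claim, every $Q\in\mathbb B^m$ has excess above $c\kappa$ on at least one of the $t^2+1$ matrices $Y^0,Y^{jl}$.

For one fixed such matrix $Y$, the event $\mathcal E_Y(\bar Q)>c\kappa$ has probability at least $1/(t^2+1)$ on input $Y^0$. Since $a\varepsilon\le2$ and $a\delta\le1/n$, group privacy shows that it has probability at least $e^{-2}/(t^2+1)-1/n$ on input $Y$. For large $n$ this is a positive constant, and $\kappa\ge1/(n\varepsilon)$. ■
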